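# Equivalence and Refinement of Markov Decision Processes under HyperPCTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two finite Markov decision processes (MDPs) with rational probabilities satisfy the same HyperPCTL formulas. We characterize this equivalence through the bisimulation classes that schedulers can induce, and do the same for the refinement that preserves formulas with universal scheduler quantifiers. For the general schedulers of HyperPCTL, which randomize and remember visited states, the equivalence is incomparable with probabilistic bisimilarity. It preserves the number of states whose behavior depends on the scheduler, yet it fails to preserve some PCTL formulas. Although model checking is undecidable for these schedulers, we show that equivalence and refinement are EXPTIME-complete, even for two MDPs that differ in a single action. For memoryless schedulers, both problems are $\Pi_2^p$-complete. If general schedulers may also remember their own actions, then equivalence is in P, while refinement remains EXPTIME-complete.

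## 1 Introduction

*Hyperproperties* [7] are requirements that relate several executions of a system. Information-flow policies are the standard example, and in randomized systems they compare the probabilities of observations made in different executions. Ábrahám, Bartocci, Bonakdarpour, and Dobe [1] formalized such requirements for *Markov decision processes* (MDPs) in the logic HyperPCTL, which quantifies over schedulers and over starting states. They showed that model checking is undecidable in general and decidable for memoryless non-probabilistic schedulers. Later work identified tractable fragments [11] and carried the approach over to games [10].

These works evaluate a formula on one given model. In practice, that model is usually minimized or refined first, so one needs to know *which changes to an MDP are invisible to HyperPCTL*. To our knowledge, this question has not been studied.

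The familiar answer, bisimilarity, is wrong. Let a *coin with range $[p,p']$* be a state with two actions. They lead to an absorbing state labeled *heads* with probability $p$ and $p'$, respectively, and otherwise to an absorbing state labeled *tails*. Coins carry no label unless we give them one. In the MDP $\mathcal M_1$, a state labeled *init* moves to a coin with range $[0,1]$. In $\mathcal M_2$, it moves with equal probability to one of two such coins. The MDPs are bisimilar, but only $\mathcal M_1$ satisfies
$$\forall\hat\sigma.\,\forall\hat s(\hat\sigma).\ \mathit{init}_{\hat s}\Rightarrow \mathbb P\big(\bigcirc\,(\mathbb P(\bigcirc \mathit{heads}_{\hat s})=1)\big)\neq\tfrac12 . \tag{1}$$
Indeed, a scheduler for $\mathcal M_2$ can treat the two coins differently. It cannot imitate this in $\mathcal M_1$ by randomizing, since the schedulers of [1] do not remember the outcomes of their own random choices.

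Our contributions are as follows. We call two MDPs *equivalent* if they satisfy the same formulas. We say that $\mathcal M$ *refines* $\mathcal M'$ if it inherits from $\mathcal M'$ all formulas whose scheduler quantifiers are universal, such as the security policies in [1]. We first characterize both relations without reference to the logic. For general schedulers, we deduce that equivalence matches the scheduler-dependent states of the two MDPs one to one. We also show that, for these schedulers, HyperPCTL does not subsume PCTL on MDPs. We then determine the complexity of both relations for finite MDPs with rational probabilities.

| Schedulers (probabilistic or not, unless stated) | Equivalence | Refinement |
|---|---|---|
| unrestricted or finite memory | EXPTIME-complete | EXPTIME-complete |
| memoryless | $\Pi_2^p$-complete | $\Pi_2^p$-complete |
| probabilistic, unrestricted memory that also records actions | in P | EXPTIME-complete |

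The first two rows cover all scheduler classes defined in [1]. The last row shows that the hardness of equivalence for general schedulers is caused by their inability to record actions.

The closest earlier work compares labeled MDPs through their schedulers. Fijalkow, Kiefer, and Shirmohammadi [9] ask whether every scheduler of one MDP is matched by a *trace-equivalent* scheduler of another. They prove this undecidable in general and $\Pi_2^p$-complete for memoryless non-probabilistic schedulers. We adapt their subset-sum reduction for that class. Kiefer and Tang ask whether *some* scheduler makes two states bisimilar. This is NP-complete for memoryless schedulers [13] and EXPTIME-complete for schedulers that remember states and actions [14]. Our problems require *every* scheduler to be matched up to bisimilarity.

In this respect they resemble thorough refinement, which is EXPTIME-complete for modal transition systems [3] and interval Markov chains [8]. However, an implementation of an interval Markov chain may split one successor into several, which is exactly what a scheduler cannot do in $\mathcal M_1$. Finally, PCTL equivalence of MDPs is studied in [19], and hyperproperty-preserving refinement of concurrent objects in [2].

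*Organization.* Section 2 recalls the models and the logic. Section 3 characterizes equivalence and refinement, and Section 4 gives two applications. Section 5 contains the complexity results, and Section 6 concludes. The proofs of the lemmas and theorems are in the Appendix.

## 2 Preliminaries

### 2.1 Markov models

We write $\delta_x$ for the Dirac distribution at $x$, and $h_*\mu=\sum_t\mu(t)\delta_{h(t)}$ for the image of a distribution $\mu$ under a map $h$. All models share a finite set $\mathsf{AP}$ of propositions, and a *label* is a subset of $\mathsf{AP}$.

A *discrete-time Markov chain* (DTMC) has countably many states $r$, each with a label $L(r)$ and a finitely supported successor distribution $\mathbf P(r)$. A *bisimulation* [15] is an equivalence whose related states have the same label and give each class the same probability. Two states are *bisimilar* if some bisimulation relates them.

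**Definition 1.** An *MDP* $\mathcal M$ has the following components:

- a finite set $S$ of states, each with a label $L(s)$;
- a finite set $\mathit{Act}$ of actions, with a nonempty set $\mathit{Act}(s)$ enabled in each state $s$;
- a rational distribution $\mathbf P(s,\alpha)$ on $S$, given in binary, for each $\alpha\in\mathit{Act}(s)$. ∎

**Definition 2 ([1]).** A *scheduler* $\sigma$ has the following components:

- a countable set $Q$ of modes, and a starting mode $\mathit{init}(s)$ for each $s\in S$;
- a distribution $\mathit{act}(q,s)$ on $\mathit{Act}(s)$ for each $q\in Q$ and $s\in S$;
- a mode update $\mathit{mode}:Q\times S\to Q$.

The *induced DTMC* has states $(q,s)$ with label $L(s)$. From $(q,s)$, it draws $\alpha$ from $\mathit{act}(q,s)$, draws $t$ from $\mathbf P(s,\alpha)$, and moves to $(\mathit{mode}(q,s),t)$. ∎

We call these schedulers *general*. A scheduler is *non-probabilistic* if every $\mathit{act}(q,s)$ is Dirac, *finite-memory* if $Q$ is finite, and *memoryless* if $|Q|=1$. An *action-aware* scheduler is like a general one, except that its next mode $\mathit{mode}(q,s,\alpha)$ may depend on the action drawn.

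We write $K_s$ for the set of successor distributions that a scheduler can select in $s$. It is $\{\mathbf P(s,\alpha)\mid\alpha\in\mathit{Act}(s)\}$ for non-probabilistic schedulers, and the convex hull of this set otherwise.

### 2.2 HyperPCTL

A formula consists of scheduler quantifiers $\forall\hat\sigma$, $\exists\hat\sigma$, then state quantifiers $\forall\hat s(\hat\sigma)$, $\exists\hat s(\hat\sigma)$, and then a body $\varphi$ generated by
$$\varphi::=\mathtt{true}\mid a_{\hat s}\mid\varphi\wedge\varphi\mid\neg\varphi\mid e<e,$$
$$e::=\mathbb P(\bigcirc\varphi)\mid\mathbb P(\varphi\,\mathcal U\,\varphi)\mid\mathbb P(\varphi\,\mathcal U^{[k_1,k_2]}\varphi)\mid c\mid e+e\mid e-e\mid e\cdot e,$$
where $a\in\mathsf{AP}$ and $c$ is rational. Scheduler quantifiers range over a fixed class of schedulers, and state quantifiers range over all of $S$. Instantiating $\hat s(\hat\sigma)$ by $s$ starts a copy of the DTMC induced by $\hat\sigma$ in $(\mathit{init}(s),s)$. The body is evaluated in the synchronous product of these independent copies, where $a_{\hat s}$ refers to the label in the copy of $\hat s$.

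**Definition 3.** Fix a class of schedulers. We write $\mathcal M\equiv\mathcal M'$ if the two MDPs satisfy the same formulas. We write $\mathcal M\sqsubseteq\mathcal M'$ if every formula that has only universal scheduler quantifiers and holds in $\mathcal M'$ also holds in $\mathcal M$. ∎

## 3 The Distinguishing Power of HyperPCTL

### 3.1 Behaviors

We represent bisimulation classes by numerical tests, in the style of [15,6]. *Tests* are generated by $f::=1\mid[\ell]\mid f\cdot f\mid\bigcirc f$. In a DTMC state $r$, the test $[\ell]$ is $1$ if $L(r)=\ell$ and $0$ otherwise, and $\bigcirc f$ is the expectation of $f$ under $\mathbf P(r)$. The *behavior* $\mathrm{beh}(r)$ is the vector of all test values at $r$.

Let $\Omega$ be the set of behaviors of all DTMC states. We give it the topology of coordinatewise convergence, which is metrizable. For a finitely supported distribution $\nu$ on $\Omega$, let $\langle\ell,\nu\rangle$ be the behavior of a state with label $\ell$ whose successors' behaviors are distributed according to $\nu$. Its *atoms* are the elements of the support of $\nu$.

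**Lemma 1.** *Every behavior equals $\langle\ell,\nu\rangle$ for exactly one pair $(\ell,\nu)$. In any DTMC, $\mathrm{beh}$ is the only map $h$ into $\Omega$ with $h(r)=\langle L(r),h_*\mathbf P(r)\rangle$ for all $r$. Two states have the same behavior iff they are bisimilar. Finally, $\langle\ell,\sum_{i\le k}p_i\delta_{x_i}\rangle$ is continuous in $(p,x_1,\dots,x_k)$.*

**Definition 4.** Let $\mathrm{beh}(\sigma,s)$ be the behavior of $(\mathit{init}(s),s)$ in the DTMC induced by $\sigma$.

- The *profile* of $\sigma$ is the tuple $(\mathrm{beh}(\sigma,s))_{s\in S}$, and its *snapshot* is the set of entries of this tuple.
- The *spectrum* $\mathrm{Spec}(\mathcal M)$ is the set of snapshots of all schedulers in the class.
- The *behavior set* of $s$ is $X_s=\{\mathrm{beh}(\sigma,s)\mid\sigma\text{ in the class}\}$. ∎

For a family $Y=(Y_t)_{t\in S}$ of subsets of $\Omega$, let
$$F_s(Y)=\Big\{\big\langle L(s),\textstyle\sum_t\mu(t)\delta_{x_t}\big\rangle\ \Big|\ \mu\in K_s,\ x_t\in Y_t\text{ whenever }\mu(t)>0\Big\}.$$
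Put $X_s^0=\Omega$ and $X_s^{d+1}=F_s(X^d)$. These sets decrease with $d$.

**Lemma 2.** *Consider general or non-probabilistic schedulers.*

*(a) We have $X_s=F_s(X)=\bigcap_dX_s^d$. If $Y_s\subseteq F_s(Y)$ for all $s$, then $Y_s\subseteq X_s$ for all $s$.*

*(b) The profiles are exactly the tuples in $\prod_sX_s$. A profile from which only finitely many behaviors are reachable by taking atoms belongs to a finite-memory scheduler.*

*(c) The set of profiles is compact, and it is connected for general schedulers. It is also compact for both memoryless classes.*

*(d) The profile of $\sigma$ is the limit, as $d\to\infty$, of the profiles of the schedulers that follow $\sigma$ for $d$ steps and then any fixed memoryless scheduler of the class.*

To handle action-aware schedulers, let $\mathcal M^+$ be the MDP on $S\times\mathit{Act}$ that stores the last action in the state. The action-aware behavior set of $s$ is the general behavior set of $(s,\beta)$ in $\mathcal M^+$, for any $\beta$. Thus Lemma 2 applies through $\mathcal M^+$.

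### 3.2 Characterization

Our first result is a theorem in the style of Hennessy and Milner [12].

**Theorem 1.** *For every scheduler class of Section 2.1,*
$$\mathcal M\sqsubseteq\mathcal M'\iff\mathrm{Spec}(\mathcal M)\subseteq\mathrm{Spec}(\mathcal M'),\qquad \mathcal M\equiv\mathcal M'\iff\mathrm{Spec}(\mathcal M)=\mathrm{Spec}(\mathcal M').$$
*Restricting general or non-probabilistic schedulers to finite memory changes neither relation.*

Call a state $s$ *rigid* if $X_s$ is a singleton, and *flexible* otherwise. The behaviors of rigid states are the *rigid behaviors* of the MDP.

**Lemma 3.** *For general or action-aware schedulers, the rigid states, and which of them have equal behaviors, can be computed in polynomial time. All successors of a rigid state are rigid.*

A snapshot does not record which state produced which behavior. With randomization, the behavior sets can nevertheless be recovered from the spectrum, together with their multiplicities.

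**Theorem 2.** *For general or action-aware schedulers, $\mathcal M\equiv\mathcal M'$ iff the two MDPs have the same rigid behaviors and there is a bijection $s\mapsto s'$ between their flexible states with $X_s=X_{s'}$.*

## 4 Applications

*State-space reduction.* Formula (1) shows that bisimulation minimization is unsound for HyperPCTL. Theorem 2 identifies the best sound replacement.

**Corollary 1.** *For general schedulers, merging rigid states with equal behaviors yields, in polynomial time, an equivalent MDP with the least possible number of states.*

*Proof.* By Lemma 3, the merged MDP is well defined and computable in polynomial time. Merging preserves behavior sets, by Lemma 2(a) applied in both directions. By Theorem 2, the result is equivalent, and every equivalent MDP needs at least as many states. ∎

*Comparison with PCTL.* In PCTL, each probability bound must hold under all schedulers, and nested bounds quantify afresh. In [1], a formula with a single bound is translated into HyperPCTL. No translation exists for nested bounds.

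**Corollary 2.** *For general schedulers, there are HyperPCTL-equivalent MDPs whose initial states are distinguished by a PCTL formula. Hence $\equiv$ is incomparable with PCTL equivalence and with probabilistic bisimilarity.*

*Proof.* Take coins $c$, $c_-$, $c_+$ with ranges $[0,1]$, $[0,\frac12]$, $[\frac12,1]$, and a root labeled *init*. In $\mathcal M$, the root has the actions $\delta_c$, $\delta_{c_-}$, $\delta_{c_+}$. In $\mathcal M'$, it has the actions $\delta_{c_-}$, $\delta_{c_+}$, $\frac12(\delta_c+\delta_{c_-})$, $\frac12(\delta_c+\delta_{c_+})$. So $\mathcal M$ offers every distribution $\mu$ on the coins, and $\mathcal M'$ offers those with $\mu(c)\le\frac12$.

Suppose a scheduler selects $\mu(c)>\frac12$. The bias that it gives to $c$ lies in the range of $c_-$ or of $c_+$. Exchange both the weights and the biases of $c$ and that coin. The behavior of the root is unchanged, and now $\mu(c)<\frac12$. Thus $\mathcal M\equiv\mathcal M'$ by Theorem 2.

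The PCTL formula $\psi=\neg\mathbb P_{\le1/2}(\bigcirc\mathit{heads})\wedge\neg\mathbb P_{\ge1/2}(\bigcirc\mathit{heads})$ holds exactly in $c$. Hence $\mathbb P_{\le1/2}(\bigcirc\psi)$ holds in the root of $\mathcal M'$, but not in that of $\mathcal M$. Since bisimilarity implies PCTL equivalence (see [19]), this pair and the pair $\mathcal M_1,\mathcal M_2$ prove incomparability. ∎

## 5 Deciding Equivalence and Refinement

We first consider general or non-probabilistic schedulers. Let $S$ be the state set of the disjoint union of $\mathcal M$ and $\mathcal M'$, and let $n=|S|$. The *type* of a behavior $x$ is $\theta(x)=\{s\mid x\in X_s\}$. By Lemma 2(b), whether a finite set of behaviors belongs to either spectrum depends only on the multiset of its types.

Types can be computed from atoms. For a partial map $g:S\to\{1,\dots,k\}$, let $K_{s,g}$ consist of the distributions $g_*\mu$ with $\mu\in K_s$ supported in the domain of $g$. Let $x=\langle\ell,\sum_{i\le k}p_i\delta_{y_i}\rangle$ with distinct $y_i$ and positive $p_i$. By Lemma 2(a),
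$$s\in\theta(x)\iff L(s)=\ell\text{ and }p\in K_{s,g}\text{ for some }g\text{ with }t\in\theta(y_{g(t)})\text{ for all }t\in\operatorname{dom}g. \tag{2}$$

Each $K_{s,g}$ is a polytope or a finite set. For each $k\le n$, the hyperplanes defining these sets cut the positive distributions on $\{1,\dots,k\}$ into cells, and all points of a cell lie in the same sets $K_{s,g}$. Let $D_k$ contain the point of each one-point cell and $n+1$ rational points of every other cell.

Fix a memoryless non-probabilistic scheduler $\sigma_0$, and put $c_s=\mathrm{beh}(\sigma_0,s)$. Algorithm 1 keeps up to $n+1$ representatives of each type. This device comes from tree automata with disequality constraints [5].

> **Algorithm 1: Deciding $\mathcal M\sqsubseteq\mathcal M'$**
>
> 1. Set $\mathit{Pool}:=\{c_s\mid s\in S\}$, and compute the types of its elements.
> 2. Form $x=\langle L(s),\sum_{i\le k}p_i\delta_{y_i}\rangle$ for every $s\in S$, $k\le n$, $p\in D_k$, and distinct $y_1,\dots,y_k\in\mathit{Pool}$. Add $x$ to $\mathit{Pool}$ if $\mathit{Pool}$ currently has at most $n$ elements of type $\theta(x)$.
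> 3. Repeat step 2 until $\mathit{Pool}$ no longer grows.
> 4. Return *false* iff some $Z\subseteq\mathit{Pool}$ with $|Z|\le n$ lies in $\mathrm{Spec}(\mathcal M)\setminus\mathrm{Spec}(\mathcal M')$.

**Theorem 3.** *For general and for non-probabilistic schedulers, with or without the restriction to finite memory, equivalence and refinement are EXPTIME-complete. Hardness holds even if $\mathcal M'$ arises from $\mathcal M$ by disabling one action in one state.*

The usual way to reduce refinement to equivalence is to add a choice between the two systems, as in [9]. This fails for probabilistic schedulers, because mixing the two options creates new behaviors. Our reduction instead iterates the exchange argument of Corollary 2.

**Theorem 4.** *For memoryless schedulers, probabilistic or not, equivalence and refinement are $\Pi_2^p$-complete.*

**Theorem 5.** *For action-aware schedulers, equivalence is decidable in polynomial time, and refinement is EXPTIME-complete.*

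Thus, for action-aware schedulers, checking refinement in both directions is provably easier than checking it in one.

## 6 Conclusion and Future Work

We characterized the equivalence and the refinement that HyperPCTL induces on finite MDPs, and determined their complexity for every scheduler class of [1]. For general schedulers, the logic counts flexible states but cannot express all of PCTL.

Corollary 1 leaves little room for reductions that preserve the whole logic. It would therefore be useful to find the coarser equivalences of practical fragments, such as formulas without nested probability operators. Another direction is the equivalence induced by logics with nested scheduler quantifiers [10].

## A Proofs of Lemmas 1–3

**Lemma 1.** The equation for $\mathrm{beh}$, the uniqueness of its solution, and continuity follow by induction on tests. The linear combinations of tests form an algebra that contains $1$ and separates the points of $\Omega$. They therefore realize every function on a finite subset of $\Omega$. Hence the values of the tests $[\ell]$ and $\bigcirc f$ at $\langle\ell,\nu\rangle$ determine $\ell$ and $\nu$. It follows that equality of behaviors is a bisimulation. Conversely, by induction, every test is constant on the classes of any bisimulation. ∎

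**Lemma 2.** Suppose that $Y_s\subseteq F_s(Y)$ for all $s$, and choose $x_s\in Y_s$ whenever $Y_s\ne\emptyset$. Let $U$ be the countable set of behaviors reachable from the $x_s$ by taking atoms. We define a scheduler whose modes are the maps $y:S\to U$, with a starting mode that maps each such $s$ to $x_s$.

In mode $y$ and state $s$ with $y(s)\in Y_s$, write $y(s)=\langle L(s),y'_*\mu\rangle$, where $\mu\in K_s$ and $y'(t)\in Y_t$ for all $t$ in the support of $\mu$. These $y'(t)$ are atoms of $y(s)$, so $y'$ extends to a mode. The scheduler selects $\mu$ and moves to mode $y'$. The pairs $(y,s)$ with $y(s)\in Y_s$ are closed under transitions, and by Lemma 1 each has behavior $y(s)$. Hence $Y_s\subseteq X_s$.

Clearly $X_s\subseteq F_s(X)$. Taking $Y=X$ proves (b), since a finite $U$ gives finitely many modes. Taking $Y=F(X)$ gives $X=F(X)$, and so $X_s\subseteq X_s^d$ for all $d$.

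Now let $x\in\bigcap_dX_s^d$. For each $d$, the membership $x\in F_s(X^d)$ is witnessed by a distribution and a map from its support to the atoms of $x$. There are finitely many such maps, so one occurs for infinitely many $d$. Thus $x\in F_s(\bigcap_dX^d)$, which completes (a).

Every scheduler has the same profile as one that stores the history of states as its mode. The latter is a point of the compact space $\prod_{s_0\cdots s_j\in S^+}K_{s_j}$, which is connected for general schedulers. A memoryless scheduler is a point of $\prod_sK_s$. Each test value is a polynomial in finitely many coordinates, which proves (c) and (d). ∎

**Lemma 3.** For these schedulers, $X_t$ is connected, so it is infinite if $t$ is flexible. A flexible successor would thus let infinitely many behaviors occur as atoms of elements of $X_s$. Hence successors of rigid states are rigid.

Fix a memoryless non-probabilistic $\sigma_0$, and let $c_t=\mathrm{beh}(\sigma_0,t)$. Equality of the $c_t$ is bisimilarity in a finite DTMC, which is decidable in polynomial time [16]. We claim that $s$ is rigid iff, in every state $t$ reachable from $s$, the distribution $c_*\mathbf P(t,\alpha)$ is the same for all enabled $\alpha$.

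If $s$ is rigid, then so are $t$ and its successors, and $\langle L(t),c_*\mathbf P(t,\alpha)\rangle\in X_t$ for each $\alpha$. So the condition holds. Conversely, under the condition, the map $(q,t)\mapsto c_t$ satisfies the equation of Lemma 1 on the part of any induced DTMC reachable from $s$. So $s$ is rigid. ∎

## B Proof of Theorem 1

### B.1 From spectra to formulas

Consider a product of DTMCs. The map that applies $\mathrm{beh}$ to each component preserves labels. By Lemma 1, the image of the successor distribution of a tuple depends only on the image of the tuple. The same is then true of the path measure. By induction on the body, its truth depends only on the behaviors at which the copies start.

We may therefore let scheduler quantifiers range over the spectrum, and state quantifiers over the chosen snapshot. So equal spectra imply $\equiv$, and inclusion of spectra implies $\sqsubseteq$.

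### B.2 From formulas to spectra

Every test $f$ is a uniform limit of expressions $e$ with one state variable and values in $[0,1]$. This follows by induction. The test $[\ell]$ is $\mathbb P(\chi\,\mathcal U\,\chi)$ for the conjunction $\chi$ describing $\ell$, and constants and products are available. If $e$ approximates $f$ within $\varepsilon$, then $\sum_{i=1}^m\frac1m\mathbb P(\bigcirc(e>\frac im))$ approximates $\bigcirc f$ within $\varepsilon+\frac1m$.

Enumerate the tests as $f_1,f_2,\dots$, and fix $z\in\Omega$ and $j\ge1$. For $i\le j$, choose an expression within $1/j$ of $f_i$ and a rational number within $1/j$ of the value of $f_i$ at $z$. Let $\mathit{near}_z^j(\hat s)$ state that each expression differs from its number by less than $3/j$. This formula holds at $z$. Wherever it holds, $f_1,\dots,f_j$ are within $5/j$ of their values at $z$.

Let $Z=\{z_1,\dots,z_k\}\in\mathrm{Spec}(\mathcal M)\setminus\mathrm{Spec}(\mathcal M')$, where the class is not one of the finite-memory classes. For every $j$, the MDP $\mathcal M$ satisfies
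$$\psi_j=\exists\hat\sigma.\,\exists\hat s_1(\hat\sigma)\cdots\exists\hat s_k(\hat\sigma).\,\forall\hat s(\hat\sigma).\ \bigwedge_i\mathit{near}^j_{z_i}(\hat s_i)\wedge\bigvee_i\mathit{near}^j_{z_i}(\hat s).$$
If $\mathcal M'$ satisfied every $\psi_j$, then by compactness a subsequence of the witnessing profiles would converge to a profile with snapshot $Z$. So some $\psi_j$ fails in $\mathcal M'$. Its negation has a universal scheduler quantifier, and thus $\mathcal M\not\sqsubseteq\mathcal M'$. Since $\equiv$ implies refinement in both directions, it implies equality of spectra.

### B.3 Finite memory

Let $\mathrm{Spec}$ refer to general or to non-probabilistic schedulers. The profiles of $\mathcal M$ whose snapshots lie in $\mathrm{Spec}(\mathcal M')$ form a closed set. To see this, take a convergent sequence of them and matching profiles of $\mathcal M'$. Pass to a subsequence along which the latter converge and the pattern of equalities between the two profiles is constant. Together with Lemma 2(d), this gives:

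$(\ast)$ If $\mathrm{Spec}(\mathcal M)\not\subseteq\mathrm{Spec}(\mathcal M')$, then some witnessing scheduler follows any prescribed memoryless non-probabilistic $\sigma_0$ after boundedly many steps.

Such a witness has finite memory. The formula $\psi_j$ built from its snapshot then refutes $\sqsubseteq$ for finite-memory schedulers too.

Conversely, suppose $\mathrm{Spec}(\mathcal M)\subseteq\mathrm{Spec}(\mathcal M')$. By Lemma 2(b), every finite-memory snapshot of $\mathcal M$ is a finite-memory snapshot of $\mathcal M'$. By B.1, this inclusion implies $\sqsubseteq$ for finite-memory schedulers. The statements for $\equiv$ follow as before. ∎

## C Proof of Theorem 2

We use the following form of Möbius inversion.

**Lemma 4.** *Let $A_1,\dots,A_k$ and $B_1,\dots,B_k$ be nonempty sets. The two lists are equal up to order under either of the following conditions.*

*(i) Every set $Z$ contains as many of the $A_i$ as of the $B_i$.*

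*(ii) Every tuple in $\prod_iA_i$ is a rearrangement of a tuple in $\prod_iB_i$, and vice versa.*

*Proof.* Assume (i), and take an inclusion-minimal set $Z$ that occurs in the two lists with different multiplicities. Its proper subsets contribute equally to both counts, which contradicts (i). Condition (ii) implies (i), because the number of $A_i$ contained in $Z$ is the least number of entries in $Z$ of a tuple in $\prod_iA_i$. ∎

The condition in Theorem 2 is sufficient by Lemma 2(b) and Theorem 1.

For necessity, let $R$ be the set of rigid behaviors of $\mathcal M$, and let $A_1,\dots,A_k$ be the behavior sets of its flexible states. Each $A_i$ is compact and connected and has more than one point. Hence all its nonempty relatively open subsets are infinite. It follows that $R$ is the intersection of all snapshots, and that $|R|+k$ is the largest size of a snapshot. So an equivalent $\mathcal M'$ has the same $R$ and the same $k$. Let $B_1,\dots,B_k$ be the behavior sets of its flexible states.

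Take $x\in\prod_iA_i$ with distinct entries outside $R$. Then $R\cup\{x_1,\dots,x_k\}$ is a snapshot of $\mathcal M'$, so $x$ is a rearrangement of a tuple in $\prod_iB_i$. Such $x$ are dense in $\prod_iA_i$, and the rearrangements of tuples in $\prod_iB_i$ form a closed set. The conclusion therefore holds for all $x\in\prod_iA_i$. By symmetry, Lemma 4(ii) applies. ∎

## D Proof of Theorem 3

By Theorem 1, it suffices to treat unrestricted memory.

### D.1 Upper bound

*Running time.* There are $2^{\mathrm{poly}}$ sets $K_{s,g}$. Each is the set, or the convex hull, of at most $|\mathit{Act}|$ rational points. Together they are described by $H=2^{\mathrm{poly}}$ hyperplanes of polynomial bit size. In dimension at most $n$, these form $H^{O(n)}$ cells. The cells and the sets $D_k$ can be computed by inserting the hyperplanes one at a time and solving linear programs.

The types of the $c_s$ are found by starting from $S$ and deleting states that violate the right-hand side of (2). This is correct by Lemma 2(a). Every pool element is stored as a label and a distribution on the pool, so equality can be tested by Lemma 1. The pool never exceeds $(n+1)2^n$ elements. Hence Algorithm 1 takes exponential time.

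*Correctness.* Call a type *full* if the final pool has $n+1$ elements of that type. Let $\Omega^*$ be the least set that contains all $c_s$ and contains $\langle L(s),\nu\rangle$ whenever $\nu$ has at most $n$ atoms, all in $\Omega^*$. We show by induction that every $x\in\Omega^*$ is in the pool or has a full type. This holds for the $c_s$, and for every behavior formed in the last round of step 2.

Let $x=\langle\ell,\sum_{i\le k}p_i\delta_{y_i}\rangle$, where the claim holds for the atoms $y_i$.

- Suppose all $y_i$ are in the pool. If $p\in D_k$, then $x$ is formed in the last round. Otherwise, the $n+1$ samples from the cell of $p$ give $n+1$ behaviors formed in that round. By (2), they all have type $\theta(x)$, so this type is full.
- Suppose some $y_i$ is not in the pool, so its type is full. Let $j$ atoms have this type, where $1\le j\le n$. Replace all atoms of full types by distinct pool elements of the same types, and replace $p$ by a sample from its cell. At least $\binom{n+1}{j}\ge n+1$ different sets of atoms arise in this way. The resulting behaviors are formed in the last round and have type $\theta(x)$, which is therefore full.

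If refinement fails, then by $(\ast)$ some $Z\subseteq\Omega^*$ with $|Z|\le n$ lies in $\mathrm{Spec}(\mathcal M)\setminus\mathrm{Spec}(\mathcal M')$. Its elements can be replaced injectively by pool elements of the same types. So step 4 finds a witness. The converse is Theorem 1, and equivalence is refinement in both directions.

### D.2 Tree automata

A deterministic top-down tree automaton has a ranked alphabet $\Gamma$, a set $V$ of states, and a partial function $\mathit{next}$. For a letter $a$ of arity $k$, the value $\mathit{next}(q,a)$ is a tuple $(q_1,\dots,q_k)$ of states. A finite tree $a(\tau_1,\dots,\tau_k)$ is *accepted from* $q$ if $\mathit{next}(q,a)$ is defined and each $\tau_i$ is accepted from $q_i$.

A *common tree* for $D\subseteq V$ is a tree accepted from all states in $D$. Deciding whether a given nonempty $I\subseteq V$ has a common tree is EXPTIME-complete [18]. We may assume that $\Gamma$ has a letter of arity $0$ and has maximal arity $r\ge1$.

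### D.3 Mapping

The *roles* are $\top$, and $q$ and $\bar q$ for each $q\in V$. Let $W$ consist of an unlabeled state $(\rho,i)$ for each role $\rho$ and each $i\in\{1,\dots,r\}$. Add an absorbing state, with its own label, for each letter in $\Gamma\cup\{\#\}$, where $\#$ is new.

Fix a rational distribution $w^*$ on $W$ whose values are positive and pairwise distinct. Let $E(q,i)$ consist of two transpositions of $W$:

- the *first* exchanges $(\top,i)$ and $(q,i)$;
- the *second* exchanges $(q,i)$ and $(\bar q,i)$.

We write $(\lambda\mid w)$ for $\frac12\lambda+\frac12w$. The actions of a state in $W$ depend only on its role:

- Every role has the *blends* $(\frac12\delta_a+\frac12\delta_b\mid\delta_v)$, for distinct $a,b\in\Gamma\cup\{\#\}$ and $v\in W$.
- The roles $\top$ and $q$ have the *$\#$-actions* $(\delta_\#\mid\delta_v)$, for $v\in W$.
- The role $\top$ has the *$a$-action* $(\delta_a\mid w^*)$, for each $a\in\Gamma$.
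- The roles $q$ and $\bar q$ have the $a$-action $(\delta_a\mid w^*)$ if $\mathit{next}(q,a)$ is undefined. If $\mathit{next}(q,a)=(q_1,\dots,q_k)$, their $a$-actions are $(\delta_a\mid\pi_*w^*)$ for $\pi\in\bigcup_iE(q_i,i)$.

Finally, add two coins $e_1,e_2$ with range $[0,1]$ and label *coin*, and a root labeled *init*. Put $\lambda_p=p\delta_{e_1}+(1-p)\delta_{e_2}$. In $\mathcal M'$, the root has the actions
$$(\lambda_{1/2}\mid\delta_v)\ \text{ for }v\in W,\qquad(\lambda_{1/3}\mid\pi_*w^*)\ \text{ for }\pi\in E(q,1),\ q\in I.$$
In $\mathcal M$, it has the additional action $(\lambda_{2/3}\mid w^*)$. The construction has polynomial size.

### D.4 Reduction

We write $X_\rho$ for the behavior set of the states with role $\rho$. In the non-probabilistic case, a "mixture" below is a single action. We need five facts.

**(F1)** *Every distribution available in a state of $W$ is a mixture of blends and $a$-actions for a single $a\in\Gamma\cup\{\#\}$. Consequently, $X_{\bar q}\subsetneq X_q\subseteq X_\top\cup X_{\bar q}$.*

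For $a\ne b$, the midpoint of an $a$-action and a $b$-action is a mixture of blends. We can thus cancel such pairs until one letter remains. If this letter is $\#$, then a mixture for $q$ is available to $\top$, and otherwise it is available to $\bar q$. The first inclusion is strict because only $q$, and not $\bar q$, can reach $\#$ in one step with probability $\frac12$.

**(F2)** *Every nonempty relatively open subset of $X_\rho$ is infinite.*

Follow a scheduler for $d$ steps, and then always play one fixed blend. After $d$ steps, the run is still in $W$ with positive probability. So two blends with different pairs of letters give different behaviors. By Lemma 2(d), both converge to the original behavior, which is therefore not isolated.

For a transposition $\pi$ and a tuple $x=(x_v)_{v\in W}$, we have $(x\circ\pi)_*(\pi_*w)=x_*w$. In other words, exchanging both weights and behaviors changes nothing.

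**(F3)** *Let $x\in\prod_vX_v$. If $x_{(\top,i)}\in X_q^d$, then $x\circ\pi\in\prod_vX_v^d$ for some $\pi\in E(q,i)$. The same holds with $X$ in place of $X^d$.*

If $x_{(q,i)}\in X_{\bar q}$, use the second transposition, noting that $X_{\bar q}\subseteq X_q$. Otherwise $x_{(q,i)}\in X_\top$ by (F1), and the first transposition works.

Call $x\in\prod_vX_v$ *clean* if its entries are distinct and $x_{(q,i)}\notin X_{\bar q}$ for all $q$ and $i$. By (F1), (F2), and compactness, there is a clean tuple whose entries $x_{(\top,i)}$ lie in any prescribed nonempty open subsets of $X_\top$.

**(F4)** *Let $x$ be clean and $y\in\prod_vX_v$. Let $w$ be a mixture of distributions $\pi_*w^*$ with $\pi\in E(q,i)$ and $(q,i)\in J$. If $y_*w=x_*w^*$, then $x_{(\top,i)}\in X_q$ for some $(q,i)\in J$.*

Since $x_*w^*$ has $|W|$ atoms, $w$ is a rearrangement of $w^*$. All rearrangements have the same Euclidean norm, so by strict convexity $w=\pi_*w^*$ for one of the listed $\pi$. As the values of $w^*$ are distinct, $y=x\circ\pi$. Cleanness excludes the second transposition, and the first gives $x_{(\top,i)}=y_{(q,i)}\in X_q$.

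**(F5)** *A set $D\subseteq V$ has a common tree iff $X_\top\not\subseteq\bigcup_{q\in D}X_q$.*

($\Rightarrow$) We use induction on the common tree $a(\tau_1,\dots,\tau_k)$. For $i\le k$, the set $X_\top\setminus\bigcup_{q\in D}X_{q_i}$ is nonempty by induction, and it is open in $X_\top$. Choose a clean $x$ with each $x_{(\top,i)}$ in the corresponding set. Let $z\in X_\top$ be the behavior obtained from $x$ by the action $(\delta_a\mid w^*)$.

Suppose that $z\in X_q$ for some $q\in D$. Since $z$ reaches $a$ in one step with probability $\frac12$, it is produced by a mixture of $a$-actions of $q$. If $k=0$, there are none. If $k>0$, then (F4) contradicts the choice of $x$.

($\Leftarrow$) By Lemma 2(a), some $z\in X_\top$ lies outside $X_q^d$ for all $q\in D$ and some $d$. We use induction on $d$. The case $D=\emptyset$ is trivial, and otherwise $d\ge1$. Let $z$ arise from a tuple $x\in\prod_vX_v$ and a mixture $\mu$ of blends and $a$-actions of $\top$.

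The mixture $\mu$ is available to no $q\in D$. Hence $a\ne\#$, and $\mathit{next}(q,a)=(q_1,\dots,q_k)$ is defined for each $q\in D$. Transpositions of $W$ permute the blends, so $\pi_*\mu$ is available to $q$ for all $\pi\in E(q_i,i)$. By (F3), $x_{(\top,i)}\notin X_{q_i}^{d-1}$. By induction, each set $\{q_i\mid q\in D\}$ has a common tree $\tau_i$. Then $a(\tau_1,\dots,\tau_k)$ is a common tree for $D$.

We now distinguish two cases.

- *$I$ has no common tree.* By (F5), $X_\top\subseteq\bigcup_{q\in I}X_q$. The midpoint of the additional action and a $\lambda_{1/3}$-action is a mixture of $\lambda_{1/2}$-actions. So each distribution at the root of $\mathcal M$ is available in $\mathcal M'$, or mixes only the additional action and $\lambda_{1/2}$-actions. In the latter case, exchange $e_1$ with $e_2$, and apply the transposition given by (F3) for $i=1$ and a suitable $q\in I$. This yields the same behavior in $\mathcal M'$. Hence the roots have equal behavior sets, and $\mathcal M\equiv\mathcal M'$.
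- *$I$ has a common tree.* Choose a clean $x$ with $x_{(\top,1)}\notin\bigcup_{q\in I}X_q$, give the two coins different behaviors, and play the additional action. To produce the same behavior, the root of $\mathcal M'$ must weight the coins in the ratio $1:2$ in some order. It can then use only $\lambda_{1/3}$-actions, which contradicts (F4). As the root is the only state labeled *init*, we get $\mathcal M\not\sqsubseteq\mathcal M'$.

Since EXPTIME is closed under complement, both problems are EXPTIME-hard. ∎

## E Proof of Theorem 4

### E.1 Upper bound

Memoryless schedulers $\sigma$ for $\mathcal M$ and $\sigma'$ for $\mathcal M'$ have the same snapshot iff there is a bisimulation on the union of the induced DTMCs in which every class meets both DTMCs. For non-probabilistic schedulers, this gives membership in $\Pi_2^p$ directly.

For probabilistic schedulers, fix a partition of the states into uniformly labeled classes that meet both MDPs. Being a bisimulation is then a system of linear equations in the action probabilities of $\sigma$ and $\sigma'$. So for rational $\sigma$, the existence of a matching $\sigma'$ is in NP. It remains to find an unmatched $\sigma$ of polynomial bit size whenever an unmatched $\sigma$ exists.

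The schedulers $\sigma$ matched through a fixed partition form a projection of a polytope with a description of polynomial size. Vertex and facet complexity are polynomially related [17, Theorem 10.2], so this projection is defined by inequalities that each have polynomial size.

Given an unmatched $\sigma$, choose for each partition one inequality that $\sigma$ violates. Consider the polytope of schedulers satisfying the weak reversals of these inequalities. Its vertices have polynomial size. The barycenter of a maximal affinely independent set of vertices lies in its relative interior. This point satisfies every reversal strictly, because $\sigma$ does. It is the required witness.

### E.2 Quantified subset sum

Given positive integer vectors $u,v$ and an integer $t\ge0$, it is $\Pi_2^p$-complete to decide whether
$$\forall x\in\{\pm1\}^n\ \exists y\in\{\pm1\}^m.\quad u\cdot x+v\cdot y=t. \tag{3}$$
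This is quantified subset sum with one alternation [4,9], written with signs in place of bits. In both reductions, $\mathcal M'$ arises from $\mathcal M$ by disabling actions of a root labeled *init*. Hence $\mathcal M'\sqsubseteq\mathcal M$, and it suffices to show that $\mathcal M\sqsubseteq\mathcal M'$ iff (3) holds.

### E.3 Non-probabilistic schedulers

Take $n+m$ coins with range $[0,1]$, and two coins $d_+$ and $d_-$ with ranges $[1,1]$ and $[0,0]$. Let $C=t+\sum_iu_i+\sum_jv_j$. The root of $\mathcal M$ has two actions:

- $\alpha$ moves to coin $i\le n$ with probability $u_i/C$;
- $\beta$ moves to coin $n+j$ with probability $v_j/C$, and to $d_+$ with probability $t/C$.

Both split the remaining probability evenly between $d_+$ and $d_-$. In $\mathcal M'$, the action $\alpha$ is disabled.

Every coin behaves like $d_+$ or $d_-$, so snapshots differ only in the behavior of the root. That behavior is determined by the difference between the probabilities of these two atoms. The possible differences are $u\cdot x/C$ under $\alpha$, and $(t-v\cdot y)/C$ under $\beta$. So $\mathcal M\sqsubseteq\mathcal M'$ iff (3) holds.

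### E.4 Probabilistic schedulers

*Mapping.* Let $k=n+m$, and use coordinates $(a,a',z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^k$. Let $B_0=\{(a,-a,\mathbf 1)\mid\|a\|_1\le1\}$. On the hyperplane $(u,v)\cdot z=t$, the quantities
$$a_i-z_i+1,\quad a_i'+z_i+1\quad(i\le n),\qquad z_j+1\quad(j<k)$$
form affine coordinates. Let $B_1$ be the simplex in this hyperplane where they are nonnegative and sum to at most $3(2n+k)$. Let $O$ be an $\ell_1$-ball around $0$, of radius $C\ge1$, that contains $B_0$ and $B_1$. With an extra first coordinate $z_0$, put
$$K'=\operatorname{conv}\big((\{0\}\times O)\cup(\{-1\}\times B_1)\big),\qquad K=\operatorname{conv}\big(K'\cup(\{1\}\times B_0)\big).$$
Both polytopes have polynomially many generating points.

We encode points of $K$ affinely as distributions, using a small rational $\eta>0$. Each $a_i$ and $a'_i$ has its own labeled absorbing state, which receives probability $\eta(C+a_i)$ or $\eta(C+a_i')$. Each $z_j$ with $0\le j\le k$ has two coins with range $[0,1]$ and label $j$, which receive $\eta(C+z_j)$ and $\eta(C-z_j)$. One further absorbing state, with its own label, receives the rest. The actions of the root encode the generating points of $K$ in $\mathcal M$, and those of $K'$ in $\mathcal M'$.

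*Reduction.* Changing the sign of $z_j$ and exchanging the biases of the two coins labeled $j$ preserves the snapshot. If the biases within every pair differ, these are the only ways to obtain that snapshot. Hence $\mathcal M\sqsubseteq\mathcal M'$ iff every point of $K$ can be moved into $K'$ by changing signs among $z_0,\dots,z_k$.

($\Leftarrow$) Assume (3). Given $(a,-a,\mathbf 1)\in B_0$, let $x_i=1$ if $a_i\ge0$ and $x_i=-1$ otherwise. For the corresponding $y$, we have $(a,-a,(x,y))\in B_1$. The midpoint of any points of $\{1\}\times B_0$ and $\{-1\}\times B_1$ lies in $\{0\}\times O$. So each point of $K\setminus K'$ is a mixture of one point of $\{1\}\times B_0$ and one of $\{0\}\times O$. As $O$ is invariant under sign changes, the point can be moved into $K'$.

($\Rightarrow$) Given $x$, put $a=x/n$, and move $(1,a,-a,\mathbf 1)$ into $K'$. The result must have $z_0=-1$, so $(a,-a,z)\in B_1$ for some $z\in\{\pm1\}^k$. The inequalities of $B_1$ force $z_i=x_i$ for $i\le n$. The remaining signs give the vector $y$ required in (3). ∎

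## F Proof of Theorem 5

Throughout, behavior sets refer to action-aware schedulers.

### F.1 Equivalence

Let $R$ be the set of rigid behaviors of both MDPs. Call an action $\alpha$ of a state $s$ *flexible* if the total probability $p_\alpha$ of its flexible successors is positive. For such an action, define:

- $z_\alpha\in\mathbb R^R$, the subdistribution of rigid behaviors that it reaches through rigid successors, divided by $p_\alpha$;
- $N_\alpha$, the multiset of pairs $(\mathbf P(s,\alpha)(t)/p_\alpha,\,X_t)$ over its flexible successors $t$;
- $G_\alpha$, the set of distributions $\sum_{(p,A)\in N_\alpha}p\,\delta_{x}$, where each $x$ is chosen independently from its set $A$.

We identify $g\in G_\alpha$ with $\langle\emptyset,g\rangle\in\Omega$, so that $G_\alpha$ is compact. Let $C_s\subseteq\mathbb R^R$ be the cone generated by the distributions on $R$ of the other actions of $s$. By Lemma 2(a) for $\mathcal M^+$, the set $X_s$ consists of the behaviors
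$$\Big\langle L(s),\ \sum_\alpha m_\alpha g_\alpha+\rho\Big\rangle,\qquad m_\alpha\ge0,\quad g_\alpha\in G_\alpha,\quad\rho\in\sum_\alpha m_\alpha z_\alpha+C_s, \tag{4}$$
of total mass $1$, where $\alpha$ ranges over the flexible actions.

The *signature* of $s$ consists of $L(s)$, $C_s$, and the multiset of pairs $(z_\alpha,N_\alpha)$. We show in three steps that $X_s$ determines the signature.

*Step 1: separating the actions.* Let $s$ have $k$ flexible actions, and let $N=\sum_\alpha|N_\alpha|$. Then $N$ is the largest number of atoms outside $R$ of an element of $X_s$. If an element attains it, then all $m_\alpha$ are positive, and the $N$ chosen behaviors are distinct and outside $R$.

Group these $N$ atoms by the relation of having a rational ratio of probabilities. Atoms from the same action fall into the same group, so there are at most $k$ groups. Exactly $k$ groups arise when the $m_\alpha$ have pairwise irrational ratios. Call an element with $N$ atoms outside $R$ in $k$ groups *generic*. Thus $X_s$ determines $N$, $k$, and its generic elements. Each generic element determines $\rho$ and, up to order, the pairs $(m_\alpha,g_\alpha)$.

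Let $T$ be the set of tuples $((m_1,g_1),\dots,(m_k,g_k),\rho)$ that satisfy the constraints in (4) for some ordering of the flexible actions, with no condition on total mass. This set is closed. Flexible behavior sets have no isolated points, so the tuples obtained from generic elements by ordering and by scaling $m$ and $\rho$ are dense in $T$. Hence $X_s$ determines $T$. Setting all $m_i=0$ recovers $C_s$.

*Step 2: recovering the pairs $(z_\alpha,G_\alpha)$.* Suppose two states have the same $T$. Choose a linear functional $\phi$ with positive coefficients that is injective on the finitely many vectors $z_\alpha$ of both states.

For a set $Z$ and $1\le j\le k$, minimize $\phi(\rho)$ over the tuples in $T$ with $m_1=\dots=m_j=1$, all other $m_i=0$, and $g_1,\dots,g_j\notin Z$. The minimum is the sum of the $j$ smallest values $\phi(z_\alpha)$ among the actions with $G_\alpha\not\subseteq Z$. It is infinite if there are fewer than $j$ such actions.

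So for every $Z$, including $Z=\emptyset$, both states have the same multiset $\{z_\alpha\mid G_\alpha\not\subseteq Z\}$. Applying Lemma 4(i) separately to each value of $z_\alpha$ shows that they have the same multiset of pairs $(z_\alpha,G_\alpha)$.

*Step 3: recovering $N_\alpha$.* Suppose $G_\alpha=G_\beta$. Comparing the largest numbers of atoms gives $|N_\alpha|=|N_\beta|$. Every tuple of pairs $(p,x)$ for $\alpha$ with distinct behaviors $x$ is then a rearrangement of such a tuple for $\beta$. As in Appendix C, density and compactness extend this to all tuples. Lemma 4(ii), applied to the sets $\{p\}\times A$, gives $N_\alpha=N_\beta$.

*Algorithm.* In the disjoint union of the MDPs, partition the rigid states by behavior (Lemma 3), and put all flexible states into one block. Repeatedly split the flexible blocks by signature, replacing each $X_t$ by the current block of $t$. Cones are compared by linear programming, so the process takes polynomial time.

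By Steps 1–3 and induction on the rounds, states with equal behavior sets are never separated. For the final partition, let $Y_s$ be the union of the $X_u$ over the block of $s$. By (4), every element of $Y_s$ arises from the actions of $s$ with successor behaviors in $Y$. Lemma 2(a) for $\mathcal M^+$ gives $Y_s=X_s$. Thus the blocks are exactly the classes of equal behavior sets, and Theorem 2 decides equivalence.

### F.2 Refinement

For the upper bound, run Algorithm 1 on $\mathcal M^+$ and $\mathcal M'^+$. In step 4, use only one copy $(s,\beta)$ of each original state. The proofs of $(\ast)$ and D.1 apply unchanged.

*Mapping.* Take an automaton as in D.2 with $\Gamma=\{1,\dots,m\}$. By adding a letter, assume that some letter has no transitions. Let $c$ be a coin with range $[0,1]$, and let $c_a$ be a coin with range $[\frac{a-1}m,\frac am]$ for each $a\in\Gamma$. For $i\le r$ and $q\in V$, add states $(\top,i)$ and $(q,i)$ with label $i$.

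The *base action* moves uniformly to $c,(\top,1),\dots,(\top,r)$. It is the only action of $(\top,i)$. For each letter $a$, the state $(q,i)$ has the following actions:

- if $\mathit{next}(q,a)$ is undefined, the base action with $c$ replaced by $c_a$;
- if $\mathit{next}(q,a)=(q_1,\dots,q_k)$, then for each $j\le k$, the base action with $c$ replaced by $c_a$ and $(\top,j)$ replaced by $(q_j,j)$.

Add a root labeled *init*. In $\mathcal M$, it has the base action. In $\mathcal M'$, it has all actions of the states $(q,1)$ with $q\in I$.

*Reduction.* A behavior $x$ produced by the base action has $r+1$ equally likely atoms $x_0,\dots,x_r$ with distinct labels. If a mixture of the above actions produces $x$, then so does each action used in the mixture. Hence $x\in X_{(\top,i)}$ lies in $X_{(q,i)}$ iff there is a letter $a$ with $x_0\in X_{c_a}$ such that $\mathit{next}(q,a)$ is undefined or $x_j\in X_{(q_j,j)}$ for some $j$.

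We claim that $D\subseteq V$ has a common tree iff $X_{(\top,i)}\not\subseteq\bigcup_{q\in D}X_{(q,i)}$.

($\Rightarrow$) Given a common tree $a(\tau_1,\dots,\tau_k)$, give the coin the bias $(a-\frac12)/m$, which lies only in the range of $c_a$. Choose $x_1,\dots,x_k$ by induction and the other atoms arbitrarily. The resulting $x$ lies in no $X_{(q,i)}$ with $q\in D$.

($\Leftarrow$) Let $x\in X_{(\top,i)}$ avoid $X^d_{(q,i)}$ for all $q\in D$, and choose $a$ with $x_0\in X_{c_a}$. For each $q\in D$, the value $\mathit{next}(q,a)$ is defined and $x_j\notin X^{d-1}_{(q_j,j)}$ for all $j$ up to the arity of $a$. Induction on $d$ yields the subtrees of a common tree.

The observation about mixtures also applies at the root. Therefore $\mathcal M\sqsubseteq\mathcal M'$ iff $X_{(\top,1)}\subseteq\bigcup_{q\in I}X_{(q,1)}$, that is, iff $I$ has no common tree. ∎
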